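# Kleene Algebra Modulo Theories, One Atom at a Time

Claude

*Autonomous unpublished manuscript*

### A Short Proof of Completeness

**Abstract.** Kleene algebra modulo theories (KMT), due to Greenberg, Beckett, and Campbell, builds a Kleene algebra with tests from a client's primitive tests and actions. Its main theorem says that the result is complete for a tracing semantics, provided that the client's equations are sound, are complete for tests, and give weakest preconditions that do not grow in a well ordering. The original proof rests on five mutually recursive rewriting relations and a long termination argument.

We prove the theorem with one finiteness lemma and one induction on terms. The only substantial outside result is the completeness of plain Kleene algebra, which the original also uses. When weakest preconditions are computable and satisfiability of tests is decidable, the proof also decides equivalence.

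## 1 Introduction

Kleene algebra with tests (KAT) [1] is an equational theory of programs whose tests and actions are uninterpreted. KMT [2] lets a client interpret them, for instance as operations on counters, sets, or packets. A single completeness theorem then covers every client that meets a few obligations.

Why is the proof of that theorem long? It moves tests to the front of a term one at a time, and moving a test through a loop creates new tests and new loops. The process takes seventeen rules in five relations. Each rule must be proved sound, and termination needs a four-part lexicographic measure supported by about twenty lemmas.

We instead collect, in advance, every test that could become relevant. There are finitely many. Once their initial truth values are fixed, the actions performed determine all their later values, so no later test is needed.

### 1.1 What does the theorem say?

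Write $\alpha$ for primitive predicates, $\pi$ for primitive actions, and $\equiv$ for provable equality from the KAT axioms and the client's equations. Write $[\![p]\!]$ for the tracing semantics, which logs each action that $p$ performs (§3.1). The client has three obligations.

- **(S) Soundness.** The client's equations hold in the tracing semantics.
- **(C) Completeness for tests.** If no trace satisfies the predicate $a$, then $a\equiv 0$.
- **(W) Weakest preconditions.** There is a well ordering $\sqsubseteq$ of the primitive predicates and, for all $\pi$ and $\alpha$, a predicate $\mathsf{wp}(\pi,\alpha)$ built from primitives $\beta\sqsubseteq\alpha$, such that
$$\pi\,\alpha\equiv\mathsf{wp}(\pi,\alpha)\,\pi .$$

Under these assumptions, $[\![p]\!]=[\![q]\!]$ implies $p\equiv q$ (Theorem 6).

This is the completeness theorem of [2, §3.4] at full strength. Soundness and completeness of the client theory are standing assumptions there. Indeed (C) cannot be dropped, since it is the case $p=a$, $q=0$ of the conclusion. The ordering requirement of [2] is more elaborate than (W) and implies it (Lemma 2). The original statement also assumes that satisfiability is decidable, which we need only for the decision procedure.

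### 1.2 An example: a counter

Let $\pi$ increment a natural-number variable $x$, and consider $\pi^*\,(x>1)$. The weakest precondition of $x>1$ is $x>0$, and that of $x>0$ is $1$, so only two primitive tests matter. Their satisfiable truth assignments are $\gamma_0$, $\gamma_1$, and $\gamma_2$, meaning $x=0$, $x=1$, and $x\ge 2$.

The action $\pi$ takes $\gamma_0$ to $\gamma_1$, takes $\gamma_1$ to $\gamma_2$, and preserves $\gamma_2$. Accordingly,
$$\pi^*\,(x>1)\;\equiv\;\gamma_0\,\pi\pi\pi^*+\gamma_1\,\pi\pi^*+\gamma_2\,\pi^* .$$
The key step concerns the loop at $\gamma_2$. From $(\gamma_2\pi)\gamma_2\equiv\gamma_2\pi$, a standard law gives $(\gamma_2\pi)^*\gamma_2\equiv\gamma_2\pi^*$, and the test has left the loop. We will reduce every star to loops of this kind, which return to the truth assignment they started from.

**Contributions.** The theorem belongs to Greenberg, Beckett, and Campbell. Our contribution is a shorter proof, with no rewriting system and no termination measure on terms.

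**For readers who know KAT.** We work with the atoms of a Fischer–Ladner-style closure and treat star one summand at a time, as Kozen and Smith do [3]. The invariant is that $\gamma p\delta\equiv\gamma m$ for some *test-free* $m$, for all atoms $\gamma,\delta$. We use neither the completeness of KAT nor elimination of hypotheses.

## 2 Case studies

The proof needs a finite set of primitive tests that is closed under weakest preconditions for the actions at hand. Lemma 3 always provides one. For illustration, here is what it looks like in the client theories of [2].

- **Bit vectors and tracing NetKAT.** The weakest precondition of a primitive test is $0$, $1$, or the test itself, so nothing is added.
- **Increasing naturals.** A test $x>n$ brings in $x>k$ for $k<n$.
- **Disjoint products.** Each component is closed separately.
- **Unbounded sets.** A test $\mathsf{in}(x,c)$ brings in $e=c$ for each expression $e$ that the programs insert into $x$. These tests are then closed in the theory of expressions.
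- **Past-time temporal logic and Temporal NetKAT.** A temporal test brings in the primitives nested inside it. Those from the base theory are then closed in that theory.

## 3 The proof

### 3.1 Semantics

Predicates and terms are generated by
$$a,b ::= 0\mid 1\mid\alpha\mid\neg a\mid a+b\mid ab,\qquad p,q ::= a\mid\pi\mid p+q\mid pq\mid p^* .$$
There may be infinitely many primitives. Each counts as a single symbol, even if the client gives it internal structure.

A *trace* is a nonempty finite sequence of entries $\langle\sigma,\bot\rangle$ or $\langle\sigma,\pi\rangle$, where $\sigma$ is a client state. The client says which traces satisfy each $\alpha$, and the answer may depend on the whole trace. Satisfaction $t\models a$ extends to all predicates by the Boolean connectives.

The client also gives a state transformer $\mathsf{act}(\pi,-)$ for each action. If $\sigma$ is the last state of $t$, let $t\triangleright\pi$ be $t$ extended by the entry $\langle\mathsf{act}(\pi,\sigma),\pi\rangle$. For a word $w$ of actions, define $t\triangleright w$ letter by letter.

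Terms denote binary relations on traces, and we write $[\![p]\!](t)$ for the set of successors of $t$. We set
$$[\![a]\!](t)=\{t\mid t\models a\},\qquad [\![\pi]\!](t)=\{t\triangleright\pi\},$$
and interpret sum, product, and star as union, composition, and reflexive transitive closure.

A term is *test-free* if it is built from $0$, $1$, and primitive actions by sum, product, and star. The letters $m,n$ range over such terms. They are ordinary regular expressions, and $R(m)$ denotes the language of $m$. Since $t\triangleright uv=(t\triangleright u)\triangleright v$, induction on $m$ gives
$$[\![m]\!](t)=\{t\triangleright w\mid w\in R(m)\}. \tag{1}$$

### 3.2 Soundness

Write $p\le q$ for $p+q\equiv q$. The relation $\equiv$ is the least congruence that contains the client's equations, makes the predicates a Boolean algebra, and satisfies the axioms of Kleene algebra (KA). These are the idempotent semiring laws together with
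$$1+pp^*\equiv p^*\equiv 1+p^*p,$$
$$q+pr\le r\ \Rightarrow\ p^*q\le r,\qquad\qquad q+rp\le r\ \Rightarrow\ qp^*\le r .$$

**Lemma 1 (Soundness).** *Under (S), $p\equiv q$ implies $[\![p]\!]=[\![q]\!]$.*

*Proof.* The binary relations on any set form a Kleene algebra, in which the subsets of the identity form a Boolean algebra. The client's equations hold by (S). ∎

We use two results of Kozen [4] about plain Kleene algebra:

- *Completeness of KA:* if $R(m)=R(n)$, then the KA axioms prove $m\equiv n$.
- *Denesting:* $(x+y)^*\equiv x^*(yx^*)^*$ for all terms $x,y$.

We also use the *bisimulation rule* from the same paper:
$$xy\equiv yz\quad\Longrightarrow\quad x^*y\equiv yz^* .$$
To check it, note that the premise gives $y+x(yz^*)\equiv yz^*$ and $y+(x^*y)z\equiv x^*y$. The two induction axioms then give the two inequalities.

### 3.3 Normalization via atoms

#### 3.3.1 Finitely many tests suffice

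We first check that the requirement in [2] implies (W). The definitions recalled for this purpose are not used again.

In [2], each predicate has a set of subterms. The client chooses $\mathsf{sub}(\alpha)\supseteq\{0,1,\alpha\}$, and
$$\mathsf{sub}(0)=\{0\},\qquad \mathsf{sub}(1)=\{0,1\},\qquad \mathsf{sub}(\neg a)=\{0,1\}\cup\mathsf{sub}(a)\cup\{\neg b\mid b\in\mathsf{sub}(a)\},$$
$$\mathsf{sub}(c)=\{c\}\cup\mathsf{sub}(a)\cup\mathsf{sub}(b)\quad\text{when } c=a+b\text{ or }c=ab .$$
Thus $\mathsf{sub}(c)$ contains $c$ and every primitive occurring in $c$. The framework presupposes a global well ordering $\sqsubseteq$ of predicates that respects subterms: members of $\mathsf{sub}(c)$ other than $0$, $1$, and $c$ come before $c$ [2, Appendix B].

The *conjuncts* of $a$ are the factors obtained by flattening its outermost products, together with $1$. A conjunct is *maximal* if it is a subterm of no other conjunct. For each $\pi$ and $\alpha$, the client must supply $a_1,\dots,a_k$ with $\pi\alpha\equiv\sum_i a_i\pi$ and $a_i\preceq\alpha$. Unfolded, $a_i\preceq\alpha$ says that $\mathsf{sub}(d)\subseteq\mathsf{sub}(\alpha)$ for every maximal conjunct $d$ of $a_i$.

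**Lemma 2 (Ordering).** *A client meeting this requirement satisfies (W).*

*Proof.* Take $\mathsf{wp}(\pi,\alpha)=\sum_i a_i$ and restrict $\sqsubseteq$ to primitives. Suppose $\beta$ occurs in a conjunct $c$ of $a_i$. Let $d$ be the $\sqsubseteq$-greatest conjunct of $a_i$ other than $0$ and $1$. Then $d$ is maximal, because it is not a subterm of $0$, of $1$, or of any earlier predicate. So $d\in\mathsf{sub}(\alpha)$, and $\beta\sqsubseteq c\sqsubseteq d\sqsubseteq\alpha$. ∎

For the rest of §3.3, assume (W). Given a set $P$ of primitive actions, call a set $S$ of primitive predicates *$P$-closed* if $\mathsf{wp}(\pi,\alpha)$ is built from primitives in $S$ whenever $\pi\in P$ and $\alpha\in S$.

**Lemma 3 (Finite closure).** *If $P$ is finite, every finite set of primitive predicates is contained in a finite $P$-closed set.*

*Proof.* Unions of $P$-closed sets are $P$-closed, so it suffices to treat a single $\alpha$. We use well-founded induction. Only finitely many primitives $\beta\neq\alpha$ occur in the predicates $\mathsf{wp}(\pi,\alpha)$ with $\pi\in P$. Each comes before $\alpha$, so it lies in a finite $P$-closed set $S_\beta$. Then $\{\alpha\}\cup\bigcup_\beta S_\beta$ is finite and $P$-closed. ∎

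#### 3.3.2 Removing tests

Fix $P$ and a finite $P$-closed set $S=\{\alpha_1,\dots,\alpha_k\}$. An *atom* is a product $\ell_1\cdots\ell_k$ in which each $\ell_i$ is $\alpha_i$ or $\neg\alpha_i$. (If $k=0$, the only atom is $1$.) The letters $\gamma,\delta,\eta$ range over atoms. Boolean algebra gives
$$\sum_\gamma\gamma\equiv 1,\qquad \gamma\gamma\equiv\gamma,\qquad \gamma\delta\equiv 0\ \text{ for }\gamma\ne\delta .$$
Moreover, for each predicate $a$ over $S$,
$$\gamma a\equiv\gamma\quad\text{or}\quad\gamma a\equiv 0, \tag{2}$$
according to the value of $a$ under the truth assignment $\gamma$.

Call a term $p$ **flat** if, for all atoms $\gamma$ and $\delta$, there is a test-free $m$ with
$$\gamma\,p\,\delta\equiv\gamma\,m .$$
Flatness is invariant under $\equiv$.

**Lemma 4 (Test elimination).** *Every term over $S$ and $P$ is flat.*

*Proof.* We show that predicates over $S$ and actions in $P$ are flat, and that flat terms are closed under sum, product, and star.

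*Predicates.* By (2) applied to $a\delta$, the term $\gamma a\delta$ is equivalent to $\gamma\cdot 1$ or $\gamma\cdot 0$.

*Actions.* Let $\pi\in P$ and $\alpha\in S$. By (W), we have $\gamma\pi\alpha\equiv\gamma\,\mathsf{wp}(\pi,\alpha)\,\pi$. By closure and (2), this is equivalent to $\gamma\pi$ or to $0$.

- In the first case, $\gamma\pi\neg\alpha\equiv\gamma\pi\alpha\neg\alpha\equiv 0$.
- In the second case, $\gamma\pi\neg\alpha\equiv\gamma\pi(\alpha+\neg\alpha)\equiv\gamma\pi$.

So multiplying $\gamma\pi$ on the right by a literal gives $\gamma\pi$ or $0$. Applying the literals of $\delta$ in turn shows that $\gamma\pi\delta$ is equivalent to $\gamma\pi$ or $\gamma\cdot 0$.

*Sums.* If $\gamma p\delta\equiv\gamma m$ and $\gamma q\delta\equiv\gamma n$, then $\gamma(p+q)\delta\equiv\gamma(m+n)$.

*Products.* For each atom $\eta$, let $\gamma p\eta\equiv\gamma m_\eta$ and $\eta q\delta\equiv\eta n_\eta$. Then
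$$\gamma pq\delta\;\equiv\;\sum_\eta\gamma p\,(\eta q\delta)\;\equiv\;\sum_\eta(\gamma p\eta)\,n_\eta\;\equiv\;\gamma\sum_\eta m_\eta n_\eta .$$

*Stars guarded by one atom.* We show that $(\eta r)^*$ is flat when $r$ is flat and $\eta$ is an atom. Choose $m$ with $(\eta r)\eta\equiv\eta m$. The bisimulation rule gives
$$s:=(\eta r)^*\eta\;\equiv\;\eta\,m^* .$$
The left form ends with $\eta$ and the right form begins with $\eta$. Hence $\gamma s\delta\equiv\gamma m^*$ if $\gamma=\delta=\eta$, and $\gamma s\delta\equiv 0$ otherwise. So $s$ is flat. By the previous cases, so is $(\eta r)^*\equiv 1+sr$.

*Arbitrary stars.* Let $p$ be flat. List the atoms as $\eta_1,\dots,\eta_N$ and put $p_j=\eta_1p+\dots+\eta_jp$, so that $p_0=0$ and $p_N\equiv p$. The term $p_0^*\equiv 1$ is flat. Suppose $p_{j-1}^*$ is flat. Then so is $r=p\,p_{j-1}^*$, and denesting gives
$$p_j^*\;\equiv\;(p_{j-1}+\eta_jp)^*\;\equiv\;p_{j-1}^*\,(\eta_j r)^* ,$$
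a product of flat terms. By induction on $j$, the term $p^*\equiv p_N^*$ is flat. ∎

**Corollary 5 (Normal forms).** *For every term $p$ over $S$ and $P$ and every atom $\gamma$, there is a test-free $m_\gamma$ with $\gamma p\equiv\gamma m_\gamma$. Hence $p\equiv\sum_\gamma\gamma\,m_\gamma$.*

*Proof.* Apply Lemma 4 to each summand of $\gamma p\equiv\sum_\delta\gamma p\delta$. ∎

### 3.4 Completeness

**Theorem 6 (Completeness).** *Assume (S), (C), and (W). If $[\![p]\!]=[\![q]\!]$, then $p\equiv q$.*

*Proof.* Let $P$ be the set of primitive actions in $p$ and $q$. By Lemma 3, choose a finite $P$-closed set $S$ containing their primitive predicates. The atoms of $S$ sum to $1$, so it suffices to prove $\gamma p\equiv\gamma q$ for each atom $\gamma$.

If no trace satisfies $\gamma$, then $\gamma\equiv 0$ by (C), and we are done.

Otherwise, pick $t\models\gamma$. Corollary 5 gives test-free $m$ and $n$ with $\gamma p\equiv\gamma m$ and $\gamma q\equiv\gamma n$. Since $t\models\gamma$, soundness yields
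$$[\![m]\!](t)=[\![p]\!](t)=[\![q]\!](t)=[\![n]\!](t).$$
Traces record their actions, so the map $w\mapsto t\triangleright w$ is injective. By (1), $R(m)=R(n)$. Completeness of KA gives $m\equiv n$, and therefore $\gamma p\equiv\gamma m\equiv\gamma n\equiv\gamma q$. ∎

## 4 Deciding equivalence

As in [2], the completeness proof yields an algorithm.

**Corollary 7 (Decidability).** *Assume (S), (C), and (W). If $\mathsf{wp}$ is computable and satisfiability of predicates is decidable, then $p\equiv q$ is decidable.*

*Proof.* Start with the primitive predicates of $p$ and $q$, and repeatedly add those occurring in their weakest preconditions for the actions of $p$ and $q$. This stops by Lemma 3. The constructions in Lemma 4 are effective, since (2) is settled by evaluating a Boolean formula. So for each atom $\gamma$ we can compute $m_\gamma$ and $n_\gamma$ with $\gamma p\equiv\gamma m_\gamma$ and $\gamma q\equiv\gamma n_\gamma$.

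By Lemma 1 and the proof of Theorem 6, $p\equiv q$ holds exactly when $R(m_\gamma)=R(n_\gamma)$ for every satisfiable $\gamma$. Equality of regular languages is decidable. ∎

We make no claim about practical speed. This procedure enumerates all $2^{|S|}$ atoms, which the normalizer of [2] is designed to avoid.

## 5 Related work

Greenberg, Beckett, and Campbell [2] introduced KMT, generalizing the pushback technique of Temporal NetKAT [5]. We know of no other published proof of their theorem. We keep their overall plan: put the tests in front, then compare the test-free remainders by completeness of KA. Our treatment of negated literals is a special case of their pushback-negation law. Lemmas 2–4 replace their pushback relations, the soundness and termination proofs for those relations, and the supporting theory of maximal tests. Since both terms are normalized over the same atoms, their two final disambiguation steps also become unnecessary.

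Kozen and Smith's completeness proof for KAT [3], mechanized by Pous [6], is the closest in technique. It rewrites terms as sums of terms guarded by atoms at both ends, and it handles star by an inner induction on the summands. We borrow both ideas. Their normal forms keep tests in the interior, so a further argument must relate guarded strings to ordinary words. In KMT, an atom and an action determine the next atom, and the bisimulation rule removes the interior tests altogether.

Two other ingredients are classical. Admitting one atom at a time into a loop is an algebraic form of the passage from automata to regular expressions [7], with atoms as states. Matrices indexed by atoms play a related role in KAT+B! [8]. Lemma 3 follows the pattern of the Fischer–Ladner closure [9].

Equations of the form $\pi a\equiv b\pi$ can be expressed as hypotheses $r\equiv 0$, and finitely many such hypotheses can be eliminated [10, 3, 6]. This suggests another route once Lemma 3 is available. That route would need the completeness of KAT, which contains its own normalization of stars, as well as the elimination theorem and a comparison of guarded strings with traces. Lemma 4 takes the place of all three. Kozen and Mamouras [11] and Pous, Rot, and Wagemaker [12] give general tools for reducing extensions of KA to KA. Our argument has the same aim but does not use those tools.

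## 6 Conclusion

Under the client obligations (S), (C), and (W), completeness of KMT comes down to three observations. The well ordering makes the set of relevant tests finite. Weakest preconditions let an initial atom stand in for every later test. The tracing semantics then exposes the regular language that remains, and Kozen's theorem finishes the proof.
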